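# One Attention Layer That No Causal Polymorpher of the Same Width Approximates Uniformly

Claude

*Autonomous unpublished manuscript*

## Abstract

The Polynomial Mixer (PoM) was proposed as a linear-time substitute for Multi-Head Attention (MHA), with a universal approximation theorem and a block-causal variant for video. We show that, in the uniform norm, the theorem does not extend to that variant. We keep the original definition, in which tokens have the same width $d$ in every layer. From 49 frames on, some Lipschitz causal function stays at a positive distance from all block-causal Polymorphers, whatever their depth, degree, state size and weights. From $32d^2+16d+1$ frames on, that function can be taken to be one masked MHA layer of width $d$ with many heads. The cause is that PoM is additive in the past frames, and the proof turns this into a contradiction with negative curvature. Widening the tokens to $2d+1$ restores universality. So does multiplying the features after pooling them.

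## 1. Introduction

Attention is expensive on long sequences, and a growing number of cheaper token mixers aim to replace it. The Polynomial Mixer of Picard and Dufour [16, 17] sums polynomial features of the tokens into a state, which each token reads through a gate. Alternating it with feed-forward layers gives a *Polymorpher*. Its authors state that Polymorphers approximate every continuous sequence-to-sequence function in $L^p$ for $1\le p\le\infty$, and conclude that they match Transformers in expressive power. For video they add a block-causal mask, so that frames can be generated one at a time.

The universality theorem is stated without the mask. The usual objection to extending it is that a small state cannot remember a long past. That objection does not apply, because the theorem lets the state be as large as one wishes.

In this paper, we find an obstruction that no state size removes. To approximate a non-injective function, a network has to merge inputs, and we design a function whose merges must all happen in one layer. The pairs merged by a masked PoM solve an equation that is additive in the past frames, so they are swept out by products. The pairs merged by our function wrap around a hyperbolic manifold, which such a family of products cannot do.

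Our contributions are the following:

- ✓ We prove that block-causal Polymorphers of token width $d$ are not uniform universal approximators on 49 or more frames, at any depth, degree or state size.
- ✓ We show that, on at least $32d^2+16d+1$ frames, they fail on a single masked MHA layer of the same width, when the number of heads is unrestricted.
- ✓ We show that universality returns at width $2d+1$, and at width $d$ if the sum and the product in PoM are exchanged.

The lower bound concerns the architecture as defined in [16], the uniform norm and the masked case. To our knowledge, it is the first separation of PoM from attention that bounds neither the state, the depth nor the precision.

## 2. Related Work

**Universal approximation.** Yun et al. [19] prove $L^p$ universality of Transformers for $p<\infty$, and [16] adapts their argument. Cheng et al. [3] treat general token mixers in $L^p$. Uniform results for masked attention are due to Furuya, de Hoop and Peyré [6, 7], who add working coordinates to the tokens.

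**Lower bounds for sequence models.** Separations between recurrent models and attention compare the size of the state with the information that a task requires [5, 11, 20]. Chen, Peng and Wu [2] exploit the causal mask against Transformers of bounded depth and precision. These bounds become empty when those resources are free.

**Narrow networks.** Topological obstructions to uniform approximation are known for narrow perceptrons [4, 9, 10, 12]. They assume activations that are monotone or nearly injective. The layers of a Polymorpher can fold the tokens arbitrarily, so a different argument is needed.

**Products and negative curvature.** Kotschick and Löh [14] show that no product of manifolds maps with nonzero degree onto a negatively curved manifold. Our Lemma 5 is a version for families of compact sets. It combines their use of commuting subgroups with the covering idea behind Gromov's vanishing theorem [8].

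## 3. Causal Polymorphers and pairwise networks

A sequence $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$ consists of $F$ frames of $K$ tokens, so $n=FK$. The block-causal mask $M$ lets token $i$ see the tokens in $V(i)=\{1,\dots,\lceil i/K\rceil K\}$. The ordinary causal mask is the case $K=1$. A function is *causal* if its $i$-th output depends only on the tokens in $V(i)$. Distances use the maximum norm unless stated otherwise.

The masked mixer of degree $k$ is
$$
\mathrm{PoM}(X)=W_o\big[\sigma(W_sX)\circ H(X)\big],\qquad
H(X)=\Big[h(W_1X);\dots;\prod_{j=1}^k h(W_jX)\Big]M^\top .
$$
Here $\sigma$ is the sigmoid, $h$ is continuous, products are element-wise, each $W_j$ has $D$ rows, and biases are allowed. A *Polymorpher of width $d$* adds a positional encoding to $X$, then alternates residual mixers and residual feed-forward layers on $\mathbb R^{d\times n}$.

### 3.1. Pairwise networks

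A *pairwise layer* is a map $\Phi:\mathbb R^{d\times n}\to\mathbb R^{d\times n}$ of the form
$$
\Phi(X)_i=\sum_{j\in V(i)}\kappa_{ij}(x_i,x_j),\tag{1}
$$
with arbitrary continuous $\kappa_{ij}$. A *pairwise network* is a finite composition of such layers.

The term $j=i$ covers positional encodings, residual connections and feed-forward layers. The mixer has the form (1) because its output is linear in $H(X)$. This remains true with averaging in place of summation, and with token-wise normalization or modulation inside the residual branch. Hence every Polymorpher of width $d$ is a pairwise network. So is every network of that width built on sigmoid attention or unnormalized linear attention.

### 3.2. Theoretical analysis

An *attention layer* is a map $X\mapsto X+\mathrm{MHA}(X)$ with mask $M$, finitely many softmax heads, and biases in the queries. The number of heads is unrestricted, as $k$ and $D$ are for PoM.

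**Theorem 1 (No uniform approximation).** *Let $d,K\ge1$.*

*(a) If $F\ge49$, there are a cube $\mathcal X\subset\mathbb R^{d\times n}$, a Lipschitz causal function $f:\mathcal X\to\mathbb R^{d\times n}$ and $\varepsilon_0>0$ such that every pairwise network $g$ satisfies*
$$\sup_{X\in\mathcal X}\|g(X)-f(X)\|\ge\varepsilon_0 .$$
*In particular, this holds for every block-causal Polymorpher of width $d$.*

*(b) If $F\ge32d^2+16d+1$, the function in (a) can be taken to be an attention layer.*

The proof is in Section 4. First we show that both the width and the additivity matter. For the next two statements, $h$ and the feed-forward activation are continuous and not polynomials. By Leshno et al. [15], the functions $u\mapsto h(a\cdot u+b)$ then span a dense subspace of the continuous functions on any compact set. The same holds for $\sigma$.

Let $\mathrm{PoM}'$ be the mixer that pools before multiplying, with state
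$$
H'(X)=\Big[h(W_1X)M^\top;\dots;\prod_{j=1}^k\big(h(W_jX)M^\top\big)\Big].
$$
Like PoM, it can be run frame by frame from $kD$ running sums.

**Proposition 2 (Exchanging sum and product).** *With a positional encoding $E$, degree $k=n$ and $D$ unrestricted, the maps $X\mapsto X+\mathrm{PoM}'(X+E)$ are uniformly dense in the continuous causal functions on any cube.*

*Proof.* Choose $E$ so that the tokens $u_i=x_i+E_i$ range over disjoint cubes. By density and multilinearity, every output channel of $\mathrm{PoM}'$ approximates any finite sum of functions
$$\psi_0(u_i)\prod_{j=1}^n\ \sum_{l\in V(i)}\psi_j(u_l),$$
where the $\psi_j$ are continuous on the union of the cubes.

Fix a position $i$ and let $\psi_0$ be the indicator of its cube. For $j\in V(i)$, take $\psi_j$ supported on the $j$-th cube. For other $j$, take the indicator of the first cube. This gives $\prod_{j\in V(i)}\psi_j(u_j)$ at position $i$ and zero elsewhere. The Stone–Weierstrass theorem concludes. ∎

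**Proposition 3 (Wider tokens).** *Block-causal Polymorphers of width $2d+1$ and degree 1, with a linear embedding and readout, are uniformly dense in the continuous causal functions on any cube of $\mathbb R^{d\times n}$.*

*Proof.* We use the standard register construction [13]. A token stores $x_i+E_i$ as above, an output register in $\mathbb R^d$ and a scalar $s$. Both registers start at zero. Approximate each output token by a finite sum of terms $c\cos(b+\sum_{j\in V(i)}a_j\cdot x_j)$ with $c\in\mathbb R^d$, and spend one block per term.

The mixer writes the inner sum into $s$ at position $i$. The feed-forward layer adds the term to the output register at that position and resets $s$. By density, both steps can be approximated uniformly on compact neighborhoods of the states that occur. Hence so can their finite composition. ∎

## 4. The lower bound

### 4.1. The target function

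By causality, it suffices to treat the smallest $F$ in each part of Theorem 1. Write $F=q\ell+1$ and split the first $F-1$ frames into $q$ groups of $\ell$ frames, using the following parameters.

| | $q$ | $\ell$ | $B$ |
|---|---|---|---|
| Part (a) | $6$ | $8$ | $1$ |
| Part (b) | $4d$ | $8d+4$ | $d$ |

Set
$$N=nd,\qquad c=\ell Kd,\qquad r=(q+1)Kd,\qquad m=2r+c+2 .$$

Write an input as $x=(z,y)$, where $y$ is the first channel of the last token and $z\in\mathbb R^{N-1}$ collects the other coordinates. Split $z$ into $B$ parts $z^{(1)},\dots,z^{(B)}$. In (a) there is one part, and in (b) the parts are the $d$ channels. The first part has at least $2m$ coordinates, since

- in (a), $2m=44Kd+4\le49Kd-1$;
- in (b), $2m=(32d^2+12d)K+4\le q\ell K$.

Let $\Sigma$ be a closed connected hyperbolic manifold of dimension $m$, which exists by Borel [1]. By Whitney's theorem, embed it smoothly in the coordinates of the first part, inside $(-1,1)^{N-1}$. Choose $0<\tau<1/2$ so that the nearest-point retraction $R$ onto $\Sigma$ is defined and continuous on its Euclidean $2\tau$-neighborhood.

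Let $\delta_1(z)$ be the Euclidean distance from $z^{(1)}$ to $\Sigma$, and let $\delta_b(z)=\|z^{(b)}\|_2$ for $b\ge2$. With $z_1$ the first coordinate of $z^{(1)}$, define
$$
\mu(z)=\frac1{4B}\Big(1-\sum_{b=1}^B\min\{2,\delta_b(z)/\tau\}\Big)+2\min\{1,\max\{0,z_1-2\}\}.
$$
Then $-1/2<\mu<2$, and the set $\{\mu\ge0\}$ has two pieces at positive distance from each other.

- The first is $A=\{\sum_b\delta_b\le\tau\}\subset(-3/2,3/2)^{N-1}$. On it $\mu\le1/4$, and on $\Sigma$ we have $\mu=1/(4B)$. Every point of $A$ with $\mu>0$ is joined to $\Sigma$ by a segment on which $\mu>0$.
- The second lies in $\{z_1>2\}$. There $\mu$ is nondecreasing in $z_1$, and $\mu>1$ once $z_1\ge3$.

Let $\varphi_\mu:\mathbb R\to\mathbb R$ be the identity outside $[-5,5]$, and interpolate linearly between the following nodes.

| node | $a_0=-5$ | $a_1=-3$ | $a_2=-1$ | $a_3=1$ | $a_4=3$ | $a_5=5$ |
|---|---|---|---|---|---|---|
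| $\varphi_\mu$ | $-5$ | $\mu$ | $-1$ | $1$ | $-\mu$ | $5$ |

Its five pieces alternately increase and decrease, with slopes of absolute value at least $1/4$. Our target, on $\mathcal X=[-7,7]^N$, is
$$f(z,y)=\big(z,\ \varphi_{\mu(z)}(y)\big).$$
It is Lipschitz and causal. With $\mathcal X'=[-5,5]^N$, we have $f^{-1}(\mathcal X')=\mathcal X'$. For $z\in\Sigma$, the function $\varphi_{\mu(z)}$ has five zeros $y_i\in(a_{i-1},a_i)$, which do not depend on $z$.

### 4.2. Two topological lemmas

Call a continuous map $\Gamma:\mathcal X\to\mathbb R^N$ *$\varepsilon$-faithful* if
$$\Gamma x=\Gamma x'\ \Longrightarrow\ \|f(x)-f(x')\|\le2\varepsilon .$$
If a network is within $\varepsilon$ of $f$, then the map computed by any initial segment of its layers is $\varepsilon$-faithful.

We write $\deg(\Gamma,Q,\xi)$ for the Brouwer degree modulo 2 of $\Gamma$ on a box $Q$ at a point $\xi\notin\Gamma(\partial Q)$. Let $S=\{(z,y)\in\mathcal X:a_3\le y\le a_4\}$.

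**Lemma 4 (All folds appear together).** *Let $\eta>0$. For all sufficiently small $\varepsilon$, every $\varepsilon$-faithful $\Gamma$ has the following properties.*

1. *$\Gamma(\mathcal X)$ is a neighborhood of $\Gamma(\mathcal X')$.*
2. *The degree $\Delta(\Gamma)=\deg(\Gamma,S,\Gamma(z,y_1))$ is defined and is the same for all $z\in\Sigma$.*
3. *If $\Delta(\Gamma)=0$, then any $x,x'\in\mathcal X'$ with $\Gamma x=\Gamma x'$ satisfy $\|x-x'\|\le\eta$.*

**Lemma 5 (Families of products).** *Let $C\subset\mathbb R^{c_0}\times(\mathbb R^c)^q$ be compact, and let $\lambda:C\to\mathbb R^r$ be continuous. Suppose that every connected component of every fiber of $\lambda$ has the form $\{\omega\}\times P_1\times\dots\times P_q$. Let $\Sigma$ be a closed connected hyperbolic manifold of dimension at least $2r+c+2$. Then every continuous map $\rho$ from a neighborhood of $C$ to $\Sigma$ is, on $C$, homotopic to a map that is not surjective.*

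The proofs are in Appendices A and B.

### 4.3. No pairwise network approximates $f$

We prove this for both rows of the parameter table, which gives Theorem 1(a).

**Constants.** Let $Z=\{(x,x')\in\mathcal X^2:f(x)=f(x')\}$. Let $Z_0\subset Z$ consist of the pairs $((z,y),(z,y'))$ with $z\in A$, $y\le a_2$ and $y'\ge a_3$. It is compact.

For any pair of $Z$ with $y\le a_2$ and $y'\ge a_3$, the common value of $\varphi_\mu$ is at most $\mu$ and at least $-\mu$. Hence $\mu(z)\ge0$. If moreover $z\in A$, that value is not $\pm1$, so $y<a_2$ and $y'>a_3$. Since $A$ is isolated in $\{\mu\ge0\}$, the set $Z_0$ is open in $Z$.

Choose $\eta>0$ such that:

- $\operatorname{dist}(Z_0,Z\setminus Z_0)>4\eta$;
- both points of any pair within $\eta$ of $Z_0$ are mapped by $f$ into $[-2,2]^N$;
- $R$ is defined on an open set containing all points within $2\eta$ of $A$.

Then choose $\varepsilon<\min\{\eta,1\}$ so small that Lemma 4 applies, and that every pair with $\|f(x)-f(x')\|\le2\varepsilon$ is within $\eta$ of $Z$. We also require that, for $z\in\Sigma$, every $x'\in S$ with $\|f(x')-f(z,y_1)\|\le2\varepsilon$ is within $\eta$ of $(z,y_4)$. Compactness allows these choices, and they depend only on $f$.

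Suppose that a pairwise network $g$ is within $\varepsilon$ of $f$.

**The folding step.** Write a sequence as $(u,v)$, where $v$ is the last frame. A pairwise layer has the form $(u,v)\mapsto(\Theta(u),T(u,v))$. It is therefore the composition of two *steps*:
$$
(u,v)\mapsto(u,T(u,v)),\qquad\text{then}\qquad(u,v)\mapsto(\Theta(u),v).\tag{2}
$$

We have $\Delta(\mathrm{id})=0$, because $y_1\notin[a_3,a_4]$. We have $\Delta(f)=1$, because $f$ is injective on $S$ and $f(z,y_4)=f(z,y_1)$. The segment from $f$ to $g$ consists of $\varepsilon$-faithful maps, so $\Delta(g)=1$. Thus we can write $g=\Psi\Phi\Gamma$, where $\Phi$ is a single step and
$$\Delta(\Gamma)=0,\qquad\Delta(\Phi\Gamma)=1 .$$

**An isolated set of collisions.** Define
$$
\mathrm{Coll}=\{(\xi,\xi')\in\mathbb R^N\times\mathbb R^N:\Phi\xi=\Phi\xi'\},
$$
$$
C=\{(\Gamma x,\Gamma x'):\operatorname{dist}((x,x'),Z_0)\le\eta,\ \Phi\Gamma x=\Phi\Gamma x'\}.
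$$
The set $C$ is compact. We claim that it is open in $\mathrm{Coll}$.

Let $(\xi_j,\xi'_j)\in\mathrm{Coll}$ converge to $(\Gamma x,\Gamma x')$, with $(x,x')$ as in the definition of $C$. By Lemma 4(1), for large $j$ we can write $\xi_j=\Gamma x_j$ and $\xi_j'=\Gamma x_j'$. Any accumulation point of $(x_j)$ has the same image under $\Gamma$ as $x$. It lies in $\mathcal X'$ by faithfulness, and so is within $\eta$ of $x$ by Lemma 4(3). The same holds for $(x'_j)$.

For large $j$, the pair $(x_j,x_j')$ is therefore within $3\eta$ of $Z_0$. It is also within $\eta$ of $Z$, because $\Phi\Gamma$ is faithful. By the choice of $\eta$, it is within $\eta$ of $Z_0$. Thus $(\xi_j,\xi_j')\in C$, which proves the claim.

**The set $C$ wraps around $\Sigma$.** Let $\rho(\xi,\xi')$ be the image under $R$ of the $z$-coordinates of $\Psi\Phi\xi$. This is defined and continuous near $C$. We claim that $C$ is nonempty and that $\rho|_C$ is not homotopic to a non-surjective map.

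Consider
$$
G:\Sigma\times S\to\mathbb R^N,\qquad G(z,x')=\Phi\Gamma x'-\Phi\Gamma(z,y_1).
$$
Its zero set $W$ avoids $\Sigma\times\partial S$. Each $G(z,\cdot)$ has degree $\Delta(\Phi\Gamma)=1$ at $0$, so $W$ is nonempty. The map $(z,x')\mapsto(\Gamma(z,y_1),\Gamma x')$ sends $W$ into $C$. Its composition with $\rho$ is homotopic to the projection $\mathrm{pr}:W\to\Sigma$: apply $R$ to the segment from $z$ to the $z$-coordinates of $g(z,y_1)$.

If the claim failed, $\mathrm{pr}$ would be homotopic to a non-surjective map on $W$. The same would hold on a neighborhood of $W$, since $\Sigma$ is a neighborhood retract.

Approximate $G$ by a smooth map that has $0$ as a regular value. For a close enough approximation, its zero set is a closed $m$-manifold inside that neighborhood. Over a regular value of $\mathrm{pr}$, this manifold has an odd number of points, since $G(z,\cdot)$ has degree 1. So $\mathrm{pr}$ has degree 1 modulo 2 on it, and every homotopic map is surjective. This proves the claim.

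**Neither kind of step is possible.** Suppose that $\Phi$ is the second kind of step in (2). Then $\mathrm{Coll}$ is invariant under adding the same vector to the last frames of $\xi$ and $\xi'$. Its nonempty closed and open subset $C$ contains a line, which contradicts compactness.

Suppose that $\Phi$ is the first kind. Let $u_1,\dots,u_q\in\mathbb R^c$ be the groups of past frames. By (1), we can write $T(u,v)=\sum_{i=1}^qT_i(u_i,v)$. Hence
$$
\mathrm{Coll}\cong\Big\{(v,v',u):\sum_{i=1}^q e_i=0\Big\},\qquad e_i=T_i(u_i,v)-T_i(u_i,v')\in\mathbb R^{Kd}.
$$
Put $\lambda=(v,v',e_1,\dots,e_{q-1})\in\mathbb R^r$. On $\mathrm{Coll}$, fixing $\lambda$ also fixes $e_q$, and leaves one separate condition on each $u_i$. The fibers are therefore products.

Since $C$ is closed and open in $\mathrm{Coll}$, every component of a fiber of $\lambda|_C$ is a component of such a product. It is therefore a product itself. Lemma 5 now contradicts the previous claim. ∎

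### 4.4. Attention approximates $f$

**Lemma 6.** *Let $P=P_1+\dots+P_d$, where $P_b:\mathcal X\to\mathbb R$ is continuous and depends only on the last token and on channel $b$ of the other tokens. Consider the function that equals $P$ in the first channel of the last token and zero elsewhere. It is a uniform limit of maps $X\mapsto\mathrm{MHA}(X+E)$, where the heads and $E$ may vary.*

The proof is in Appendix C.

*Proof of Theorem 1(b).* The function $\varphi_\mu(y)$ is affine in $\mu$. In case (b), $\mu$ is a sum of functions of single channels. So Lemma 6 applies to $f(X)-X$.

Let $\varepsilon$ be as in Section 4.3, and choose a map $X\mapsto X+\mathrm{MHA}(X+E)$ within $\varepsilon/2$ of $f$. Translations by $\pm E$ are pairwise layers. Hence no pairwise network is within $\varepsilon/2$ of the attention layer $U\mapsto U+\mathrm{MHA}(U)$ on the cube $E+\mathcal X$. ∎

## 5. Discussion

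Under a block-causal mask and at equal token width, PoM cannot uniformly approximate every attention layer. Raising the degree does not help, because the products are taken within a token and the state remains a sum. Softmax normalization couples the past tokens, and so does multiplying after pooling.

Theorem 1 does not rule out approximation in $L^p$ for finite $p$, but it does constrain it. If pairwise networks converge to $f$ in $L^p(\mathcal X)$, their Lipschitz constants must tend to infinity. Otherwise the Arzelà–Ascoli theorem would give a subsequence converging uniformly to $f$.

We have not estimated $\varepsilon_0$. The models trained in [16] embed patches into wider tokens, so the theorem does not bound their accuracy. Two questions remain open. We do not know the least universal width between $d+1$ and $2d+1$. We also do not decide uniform universality at width $d$ without a mask, where the factorization (2) is unavailable.

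## A. Proof of Lemma 4

Assume $2\varepsilon<\min\{1/2,\eta\}$. All further conditions on $\varepsilon$ will depend only on $f$ and $\eta$.

**The total degree is 1.** Let $Q$ be the cube of radius $1/2$ centered at $x_*=(0,6)$. On $Q$ the map $f$ is the identity. For $\|w\|=1/2$ and $t\in[0,1]$, faithfulness gives
$$\Gamma(x_*+w)-\Gamma(x_*-tw)\ne0 .$$
At $t=1$ this expression is odd in $w$. By Borsuk's theorem and homotopy invariance, $\deg(\Gamma,Q,\Gamma x_*)=1$.

All preimages of $\Gamma x_*$ lie inside $Q$. Moreover, $\Gamma([-6,6]^N)$ is connected and misses $\Gamma(\partial\mathcal X)$, since $f$ maps both $[-6,6]^N$ and $\partial\mathcal X$ into themselves. Thus $\deg(\Gamma,\mathcal X,\Gamma x)=1$ for all $x\in[-6,6]^N$. Nearby points have the same degree and so belong to the image. This proves (1).

**Comparing a point with a hyperplane.** Let
$$\Omega=\{(z,y,a)\in\mathcal X'\times[-5,5]:\varphi_{\mu(z)}(a)\ne\varphi_{\mu(z)}(y)\}.$$
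Let $\Omega_\gamma$ be its compact subset on which the two values differ by at least $\gamma>0$. Let $\mathcal X_a$ be the part of $\mathcal X$ where the coordinate $y$ is at most $a$. For $x=(z,y)$, put
$$s(x,a)=\deg(\Gamma,\mathcal X_a,\Gamma x).$$
Since $f$ is Lipschitz and $\Gamma$ is faithful, $s$ is defined and locally constant on $\Omega_{C_0\varepsilon}$, for a constant $C_0$ depending only on $f$. It depends on $x$ only through $\Gamma x$. Call $s(x,a)+\mathbf 1[y<a]\in\mathbb Z/2$ the *defect*.

**The components of $\Omega$.** Treat the halves $a<y$ and $a>y$ separately. Starting from a point of $\Omega$, move whichever of $a,y$ has the lower value of $\varphi_\mu$ downhill, and the other uphill. We stay in $\Omega$ and reach a pair of nodes, one from $\{a_0,a_2,a_4\}$ and one from $\{a_1,a_3,a_5\}$. At such a pair $z$ can move freely, except at $\{a_1,a_4\}$, which requires $\mu(z)>0$. Each half is therefore covered by three path-connected classes.

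- *Ordered pairs.* Pairs containing $a_0$ or $a_5$ slide to $\{a_0,a_5\}$. The pair $\{a_2,a_3\}$ slides to $\{a_2,a_5\}$ when $z\in\Sigma$.
- *Main inversions.* These are $\{a_1,a_2\}$, $\{a_3,a_4\}$, and $\{a_1,a_4\}$ with $z\notin A$. All can be moved to the region $z_1\ge3$. There $a_1$ and $a_4$ are the unique maximum and minimum of $\varphi_\mu$ on $[a_1,a_4]$, so the three pairs are joined.
- *Isolated inversions.* These are $\{a_1,a_4\}$ with $z\in A$. They are joined through $\Sigma$.

Fix $\gamma=\min\{\eta/100,\,1/(4B)\}$. The set $\Omega_\gamma$ is compact and $\Omega$ is locally path-connected. So, for small $\varepsilon$, any two points of $\Omega_\gamma$ in the same class are joined inside $\Omega_{C_0\varepsilon}$. On $\Omega_\gamma$ the defect thus depends only on the half and the class.

The defect vanishes on ordered pairs. Indeed, for $y=0$, faithfulness and the total degree give $s(x,-5)=0$ and $s(x,5)=1$. Denote the defects of the main and isolated inversions by $\alpha,\beta$ when $a<y$, and by $\alpha',\beta'$ when $a>y$.

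**The four defects are equal.** Fix $z\in\Sigma$. The classification gives the following values of $s((z,y_i),a_j)$.

| | $a_0$ | $a_1$ | $a_2$ | $a_3$ | $a_4$ | $a_5$ |
|---|---|---|---|---|---|---|
| $y_1$ | $0$ | $1$ | $1+\alpha'$ | $1$ | $1+\beta'$ | $1$ |
| $y_3$ | $0$ | $\alpha$ | $0$ | $1$ | $1+\alpha'$ | $1$ |
| $y_5$ | $0$ | $\beta$ | $0$ | $\alpha$ | $0$ | $1$ |

Suppose that row $y_i$ changes between columns $a_{j-1}$ and $a_j$. By additivity of the degree, $\Gamma(z,y_i)$ has a preimage whose coordinate $y$ lies in $(a_{j-1},a_j)$. By faithfulness, this preimage is within $O(\varepsilon)$ of $(z,y_j)$. Since $s$ is locally constant, rows $y_i$ and $y_j$ coincide for small $\varepsilon$. It follows that:

- if $\alpha'=1$, rows $y_1$ and $y_3$ coincide, so $\beta'=1$;
- if $\alpha=1$, rows $y_5$ and $y_3$ coincide, so $\beta=1$;
- if $\beta=1$ or $\beta'=1$, rows $y_1$ and $y_5$ coincide, so all four defects equal 1.

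Hence $\alpha=\alpha'=\beta=\beta'$. The first row gives $\Delta(\Gamma)=\beta'$, which proves (2).

**Approximate injectivity.** Suppose $\Delta(\Gamma)=0$, so the defect vanishes on $\Omega_\gamma$. Let $x=(z,y)$ and $x'=(z',y')$ in $\mathcal X'$ satisfy $\Gamma x=\Gamma x'$ and $\|x-x'\|>\eta$. Since $\|z-z'\|\le2\varepsilon$, we may assume $y'-y>\eta$.

The function $\varphi_\mu$ has five pieces with slopes of absolute value at least $1/4$. So the set of $a\in[-5,5]$ with $(x,a)\notin\Omega_\gamma$ has measure at most $40\gamma$, and likewise for $x'$. As $80\gamma<\eta$, some $a\in(y,y')$ avoids both sets. Then $s(x,a)=1$ and $s(x',a)=0$, which contradicts $\Gamma x=\Gamma x'$. This proves (3). ∎

## B. Proof of Lemma 5

We use two classical facts. The manifold $\Sigma$ is aspherical. In $\pi_1(\Sigma)$, the centralizer of every nontrivial element is infinite cyclic, which is the usual form of Preissmann's theorem [18]. Call a component of a fiber of $\lambda$ a *leaf*.

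**Boxes.** Here a *box* is a product $O=O_0\times O_1\times\dots\times O_q$ in the domain of $\rho$, where $O_0$ is an open ball and the other factors are open and connected. Every leaf has arbitrarily small box neighborhoods.

The group $\rho_*\pi_1(O)$ is generated by the images $H_1,\dots,H_q$ of the groups $\pi_1(O_i)$, and these commute with one another. Suppose that $g\in H_i$ and $g'\in H_j$ are nontrivial, with $i\ne j$. Their centralizers are abelian and contain both elements, so they coincide. This cyclic group contains all of $H_1,\dots,H_q$. A box is therefore of one of two kinds:

- it is *cyclic* if $\rho_*\pi_1(O)$ is trivial or infinite cyclic;
- otherwise exactly one $H_i$ is nontrivial, and the box has *type $i$*.

Suppose that a leaf lies in no cyclic box. Any two boxes containing it contain a common smaller box around it. That box has some type $i$, which forces the same type on both. We then say that the leaf has type $i$. Let $C_i$ be the union of the leaves of type $i$.

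**Separating the types.** In a compact metric space, every component has arbitrarily small closed and open neighborhoods. Also, by compactness of $C$, any open set containing a fiber contains all fibers over nearby values.

Let $O$ be a box around a leaf. Split the fiber into two disjoint compact sets, the first containing the leaf and contained in $O$. Surround them by disjoint open sets, the first inside $O$. By connectedness, every leaf passing close enough to the given one lies in $O$.

A leaf outside $C_i$ lies in a box that is not of type $i$, so all nearby leaves are also outside $C_i$. Hence the $C_i$ are closed. They are disjoint, so they have disjoint open neighborhoods. Assign to each leaf either a cyclic box, or a box of type $i$ inside the chosen neighborhood of $C_i$. Assigned boxes of different types $i\neq j$ are then disjoint.

**A cover of small multiplicity.** By the same two properties, every $t\in\lambda(C)$ has an open neighborhood whose preimage is a finite disjoint union of open subsets of $C$, each inside an assigned box. Refine these neighborhoods to a finite open cover of $\lambda(C)\subset\mathbb R^r$ of multiplicity at most $r+1$.

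This gives a finite open cover $(U_\nu)$ of $C$ of multiplicity at most $r+1$, with each $U_\nu$ inside an assigned box $O_\nu$. Let $(\psi_\nu)$ be a subordinate partition of unity.

**Straightening.** Since $\Sigma$ is aspherical, the homotopy class of $\rho|_{O_\nu}$ is determined by its effect on $\pi_1$. So $\rho|_{O_\nu}$ is homotopic to a map $\rho_\nu$ of the following form:

- for a cyclic box, a map to the circle followed by a smooth loop in $\Sigma$;
- for a box of type $i$, a smooth function of the coordinate $u_i\in\mathbb R^c$ alone.

Realize the universal cover of $\Sigma$ as the hyperboloid in Minkowski space. For $x\in C$, choose a lift $\tilde\rho(x)$ of $\rho(x)$. The homotopies determine lifts $\tilde\rho_\nu(x)$ whenever $x\in U_\nu$. For $t\in[0,1]$, the vector
$$(1-t)\,\tilde\rho(x)+t\sum_\nu\psi_\nu(x)\,\tilde\rho_\nu(x)$$
lies in the open future cone. Rescale it to the hyperboloid and project to $\Sigma$. Deck transformations are linear, so the result does not depend on the chosen lift. This defines a homotopy starting at $\rho|_C$.

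At $t=1$, the value is determined by:

- at most $r+1$ weights of sum 1;
- at most $r+1$ angles;
- at most one vector $u_i\in\mathbb R^c$, since boxes of different types are disjoint;
- a choice among countably many local lifts.

For each choice of lifts, it depends smoothly on the other data. The image is therefore contained in countably many smooth images of manifolds of dimension at most $2r+c+1<\dim\Sigma$. It has measure zero, so the final map is not surjective. ∎

## C. Proof of Lemma 6

We may assume that each $P_b$ is a polynomial. The functions $\xi\mapsto(\mathbf m\cdot\xi)^j$, with $\mathbf m\in\mathbb N^{n-1}\setminus\{0\}$ and $j\ge0$, span all polynomials on $\mathbb R^{n-1}$. So it suffices to approximate, with a common $E$, finitely many continuous functions of the form
$$
\chi\Big(x_n,\ \sum_{j<n}m_j(x_{nb}-x_{jb})\Big)\tag{3}
$$
at the last token, with zero at the other tokens.

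**Positional encoding.** Choose real numbers $0<e_1<\dots<e_n$ that are linearly independent over $\mathbb Q$. Put $E_j=\Lambda e_j(1,\dots,1)$ and $u_j=x_j+E_j$. For large $\Lambda$, the tokens range over disjoint cubes, with union $\mathcal U$, and $u_{j+1,b}-u_{jb}\ge1$ for all $j$ and $b$.

**One head.** Take a head whose key and value are channel $b$, and whose query is an affine function $\theta=\theta(u_i)$. Assume that $\theta\ge\theta_0:=\log(2n)$ on $\mathcal U$.

Let $\bar\imath=\max V(i)$, and let $g_j=u_{\bar\imath b}-u_{jb}\ge1$ for $j<\bar\imath$. At token $i$ the head returns
$$
\partial_\theta\log\sum_{j\le\bar\imath}e^{\theta u_{jb}}
=u_{\bar\imath b}-\sum_{\mathbf m\ne0}c_{\mathbf m}\,t_{\mathbf m}\,e^{-\theta t_{\mathbf m}},
\qquad t_{\mathbf m}=\sum_{j<\bar\imath}m_jg_j\ge1 .
$$
The numbers
$$c_{\mathbf m}=(-1)^{|\mathbf m|+1}\frac{(|\mathbf m|-1)!}{\prod_jm_j!},\qquad|\mathbf m|=\sum_jm_j,$$
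are the Taylor coefficients of $\log(1+\sum_j\zeta_j)$. None of them is zero. Since $\sum_je^{-\theta_0g_j}\le1/2$, the sum $\sum_{\mathbf m}|c_{\mathbf m}|\,t_{\mathbf m}e^{-\theta_0t_{\mathbf m}}$ is bounded on $\mathcal X$, uniformly in $i$.

Subtracting a head with a large constant query removes the term $u_{\bar\imath b}$, up to an arbitrarily small error.

**Many heads.** Consider the functions $(u,t)\mapsto e^{-L(u)t}$ on $\mathcal U\times[1,\infty)$, where $L$ is affine and positive on $\mathcal U$. They are closed under products, vanish nowhere, tend to zero at infinity and separate points. By Stone–Weierstrass, their span is dense in $C_0(\mathcal U\times[1,\infty))$.

Let $\tilde\chi$ be continuous and compactly supported on $\mathcal U\times[1,\infty)$. Approximate $\tilde\chi(u,t)\,e^{\theta_0t}/t$ from this span, and use heads with $\theta=\theta_0+L$. By the bound above, linear combinations of heads approximate
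$$
\sum_{\mathbf m\ne0}c_{\mathbf m}\,\tilde\chi(u_i,t_{\mathbf m}),\tag{4}
$$
uniformly in $X$ and $i$.

**Isolating one term.** At the last token,
$$t_{\mathbf m}=\Lambda s_{\mathbf m}+\sum_{j<n}m_j(x_{nb}-x_{jb}),\qquad s_{\mathbf m}=\sum_{j<n}m_j(e_n-e_j).$$
Thus $t_{\mathbf m}$ lies in the interval $I_{\mathbf m}$ of center $\Lambda s_{\mathbf m}$ and radius $14|\mathbf m|$. The numbers $s_{\mathbf m}$ are distinct, and $s_{\mathbf m}\ge(e_n-e_{n-1})|\mathbf m|$. For large $\Lambda$, each of the finitely many intervals needed in (3) is therefore at positive distance from the union of all the other intervals.

Choose $\tilde\chi$ supported where $u$ lies in the $n$-th cube and $t$ is close to one such $I_{\mathbf m}$. Then (4) vanishes for $i<n$, and for $i=n$ it reduces to the single term $c_{\mathbf m}\tilde\chi(u_n,t_{\mathbf m})$. Since $c_{\mathbf m}\ne0$, we can choose $\tilde\chi$ so that this term equals (3). The output projection adds these contributions into the first channel. ∎
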